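\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\begin{frontmatter}
\title{Compound Poisson Point Processes, Joint Counts and Total Variation Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The characterization of the discrete compound Poisson point process by Zhang and Wu [J.~Inequal.~Appl.~2019, 312] describes the count in one set at a time. This note asks how many counts must be described jointly before the process itself is determined. The first part gives the exact answer for every L\'evy noise. The joint laws on $d$ disjoint sets determine the noise if and only if $d$ is at least the number of possible jump sizes, plus one if there is a Gaussian part. Next, we bound the total variation distance between a discrete compound Poisson point process and the processes that share these joint laws. For every jump distribution, the largest such distance falls from nearly one to nearly zero when $d$ passes, up to logarithmic factors, the expected number of distinct jump sizes. As an application, we locate this transition to within a bounded window for the negative binomial process, and to within constant factors for the discrete stable process.
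\end{abstract}
\end{frontmatter}

\section{Introduction}

Point processes are often characterized through the probabilities $P_k(A)$ of finding $k$ points in a set $A$. \cite{Copeland36} gave such axioms for the Poisson process, and \citet[Theorem~2.1]{Zhang19} extended them to the discrete compound Poisson point process (DCPP). The central axiom says that the law of the count in a disjoint union is the convolution of the two separate laws. This is weaker than independence, and the conclusion of their theorem is accordingly a formula for $P_k(A)$.

In the Poisson case nothing more is needed, since \cite{Renyi67} proved that Poisson counts on all finite unions of intervals force independence. More generally, one-dimensional distributions determine simple point processes and diffuse random measures; see \cite{Monch71} and \cite{Kallenberg73}. The class of sets matters. Counts in single intervals do not determine the Poisson process; see Shepp's example in \cite{Goldman67}, and \cite{Szasz70} and \cite{Brown02} for further constructions. Likewise, the laws at $d$ time points do not determine Brownian motion \citep{Follmer00}. Whether the laws of partial sums determine an exchangeable sequence is studied by \cite{Evans99} and \cite{Lin15}.

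A DCPP with multiple points is neither simple nor diffuse, so the uniqueness theorems above do not cover it. We therefore ask the following question. \emph{If a point process has the same joint counts as a DCPP in every $d$ disjoint Borel sets, how large must $d$ be for the two processes to be equal, or close, in law?}

For equality, $d$ must be at least the number of possible jump sizes, and this is enough. Thus the axioms of \cite{Zhang19} determine the process only in the Poisson case. The Hermite process needs pairs of counts, and no finite $d$ suffices for the negative binomial (NB) process. For closeness, the relevant quantity is the expected number of jump sizes that actually occur. Our bounds have absolute constants and need no moment condition. We know of no earlier determination of the exact threshold beyond $d=1$, and of no earlier total variation bound of this kind.

Section~\ref{s2} states the characterization, for general L\'evy noises. Section~\ref{s3} derives the total variation inequalities, and Section~\ref{s4} sharpens them for two families of count models. Section~\ref{s5} contains an explicit example. The remaining proofs are in the Appendix, which is followed by a short discussion.

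\section{Joint counts of discrete compound Poisson point process}\label{s2}

\subsection{Definition and preliminaries}

Let $\N=\{0,1,\ldots\}$, and let $\mu(dx)=\lambda(x)\,dx$ be a nonzero locally finite measure on $\R^p$. All subsets of $\R^p$ on which we count are bounded Borel sets. Given $\nu_k\ge0$ with $0<\sum_{k\ge1}\nu_k<\infty$, the DCPP with parameters $(\nu_1,\nu_2,\ldots)$ is
\[
\xi(A)=\sum_{k\ge1}kN_k(A),
\]
where the $N_k$ are independent Poisson point processes with mean measures $\nu_k\mu$.

An \emph{additive set function} is a family of real random variables $Y(A)$ such that $Y(A\cup B)=Y(A)+Y(B)$ a.s.\ for disjoint $A,B$. A \emph{L\'evy noise} is an additive set function $X$ that takes independent values on disjoint sets and satisfies
\[
\E e^{\I uX(A)}=\exp\Big\{\mu(A)\Big(\I bu-\tfrac12\sigma^2u^2+\int(e^{\I us}-1-\I us1_{|s|<1})\,\nu(ds)\Big)\Big\}
\]
for some $b\in\R$, $\sigma\ge0$ and L\'evy measure $\nu$. Let $S$ be the support of $\nu$ in $\R\setminus\{0\}$. The \emph{multiplicity} of $X$ is
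\[
m=|S|+1_{\sigma>0}\in\{1,2,\ldots,\infty\},
\]
the deterministic case being excluded. A DCPP is a L\'evy noise with $m=\#\{k:\nu_k>0\}$.

\begin{definition}
Let $d\ge1$, and let $X,Y$ be additive set functions. We write $Y\sim_dX$ if $(Y(A_j))_{j\le d}$ and $(X(A_j))_{j\le d}$ have the same law whenever $A_1,\ldots,A_d$ are disjoint. We write $Y\approx_dX$ if this holds for arbitrary, possibly overlapping, sets.
\end{definition}

By additivity, $Y\sim_{2^d-1}X$ implies $Y\approx_dX$.

A \emph{character} is a function $\chi(x)=e^{\I\theta x}$ with $\theta\in\R$. When $X$ and $Y$ are $\N$-valued we also allow $\chi(x)=z^x$ with $0<|z|\le1$. The next lemma turns information about $d$ sets into information about any number of sets.

\begin{lemma}\label{product}
Let $C_1,\ldots,C_n$ be disjoint and let $\phi_1,\ldots,\phi_n$ be bounded and measurable. The identity
\begin{equation}\label{eq:product}
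\E\prod_i\phi_i(Y(C_i))=\E\prod_i\phi_i(X(C_i))
\end{equation}
holds in each of the following cases.
\begin{enumerate}[(a)]
\item $Y\sim_dX$, and all but at most $d-D$ of the $\phi_i$ lie in the span of $1$ and characters $\chi_1,\ldots,\chi_D$, where $D\le d$.
\item $Y\approx_dX$, and all the $\phi_i$ lie in the span of $1,\chi,\ldots,\chi^{2^d-1}$ for a character $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both sides are multilinear in the $\phi_i$. In (a) we may therefore assume that each non-exceptional $\phi_i$ is $1$ or some $\chi_j$. The factors that use $\chi_j$ multiply to $\chi_j(Y(A_j))$, where $A_j$ is the union of their cells. So the product involves at most $d$ disjoint sets.

In (b) we may assume $\phi_i=\chi^{j_i}$. The product is then $\prod_{a=0}^{d-1}\chi(Y(A_a))^{2^a}$, where $A_a$ is the union of the $C_i$ for which the binary expansion of $j_i$ contains $2^a$.
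\end{proof}

\subsection{A characterization by finitely many counts}

\begin{theorem}\label{exact}
Let $X$ be a L\'evy noise of multiplicity $m$, and let $d\ge1$.
\begin{enumerate}[(a)]
\item Every additive set function $Y\sim_dX$ has the finite-dimensional distributions of $X$ if and only if $d\ge m$.
\item Every additive set function $Y\approx_dX$ has the finite-dimensional distributions of $X$ if and only if $2^d-1\ge m$.
\item If $d<m$, there is a $Y$ with $Y\sim_dX$ but not $Y\sim_{d+1}X$. It is a point process if $X$ is one. When $\mu$ is Lebesgue measure, it can be chosen stationary and with a finite range of dependence.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Sufficiency comes from polynomial interpolation at the jump sizes, and necessity from a determinant that no $d$ counts can detect.

Up to scale and drift, exactly two noises are determined by their one-dimensional distributions: the Poisson process, which is R\'enyi's theorem, and Gaussian white noise. Their independent sum needs two sets. A DCPP with seven jump sizes needs seven disjoint sets, or three overlapping ones. The NB and gamma processes are not determined by any finite number.

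\section{Total variation inequalities for discrete compound Poisson point process}\label{s3}

Theorem~\ref{exact} counts every possible jump size, however unlikely it is. We now measure how much of the law is left undetermined in a bounded window. After a measure isomorphism and a rescaling of $\nu$, we may take the window to be $(0,1]$ with Lebesgue measure. Then $\nu_k$ is the expected number of atoms of size $k$ of the DCPP $\xi$. Put
\[
\Delta_d=\sup\{d_{TV}(\eta,\xi):\ \eta\text{ is a point process and }\eta\sim_d\xi\},
\]
where $d_{TV}(\eta,\xi)=\sup_{\mathcal A}|P(\eta\in\mathcal A)-P(\xi\in\mathcal A)|$.

Let $\omega$ be a finite counting measure on $(0,1]$. We write $\omega\wedge d$ for $\omega$ with each atom size capped at $d$, and we set
\[
H(\omega)=\min_{j\ge1}\big(j+\#\{x:\omega(\{x\})\ge j\}\big).
\]
For $n$ a power of $2$, let $\omega^{(n)}\in\N^n$ be the vector of counts in the cells $C_i=((i-1)/n,i/n]$. These vectors generate the $\sigma$-field on counting measures. Hence $d_{TV}(\eta^{(n)},\xi^{(n)})$ increases to $d_{TV}(\eta,\xi)$.

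We begin with an elementary statement that needs no Poisson structure. Its first assertion with $d=1$ gives the R\'enyi--M\"onch conclusion that one-dimensional distributions determine the law of the support.

\begin{proposition}\label{cap}
Let $\eta\sim_d\eta'$ be arbitrary finite point processes on $(0,1]$. Then $\eta\wedge d$ and $\eta'\wedge d$ have the same law, and the laws of $\eta$ and $\eta'$ coincide on $\{H\le d\}$. In particular,
\begin{equation}\label{eq:H}
\Delta_d\le P(H(\xi)>d).
\end{equation}
\end{proposition}

\begin{proof}
Let $0\le a<j\le d$ and $0<\epsilon<1$. For $k\in\N$,
\[
\frac{\epsilon^{-a}}{j}\sum_{\zeta^j=1}\zeta^{-a}(\epsilon\zeta)^k=\epsilon^{k-a}1\{k\equiv a\ (\mathrm{mod}\ j)\}.
\]
This tends boundedly to $1\{k=a\}$ as $\epsilon\to0$, and the same $j$ characters serve for every $a$. By Lemma~\ref{product}(a), the identity \eqref{eq:product} holds for $\eta,\eta'$ whenever all but at most $d-j$ of the $\phi_i$ are functions of $\min(k,j)$.

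Taking $j=d$ shows that the vectors of capped cell counts have the same law. Taking a minimizing $j$ shows that $P(\eta^{(n)}=w)=P(\eta'^{(n)}=w)$ whenever $H(w)\le d$, where $w$ is viewed as a measure on $\{1,\ldots,n\}$.

For large $n$ the cells separate the atoms of any given $\omega$. Then $H(\omega^{(n)})=H(\omega)$, and the capped cell counts are the cell counts of $\omega\wedge d$. Letting $n\to\infty$ proves both assertions for events that depend on finitely many dyadic counts, and hence for all events.
\end{proof}

The main inequalities are stated in terms of
\[
\kappa=\sum_{k\ge1}\min(1,\nu_k).
\]
The expected number of distinct atom sizes of $\xi$ is $\sum_k(1-e^{-\nu_k})$, which lies between $(1-e^{-1})\kappa$ and $\kappa$.

\begin{theorem}\label{main}
For every DCPP with $\kappa\ge2$,
\begin{align}
\Delta_d&\ge1-2\exp\Big\{-\frac{\kappa}{80\,d\log\kappa}\Big\}&&\text{for all }d\ge1,\label{eq:low}\\
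\Delta_d&\le e^{-d/2}&&\text{for }d\ge5000\,\kappa\log^2\kappa.\label{eq:up}
\end{align}
If moreover $\nu_1\ge\nu_2\ge\cdots$, then $\Delta_d\le y^{-2}$ whenever $y>0$ and $d\ge\kappa+1+y\sqrt\kappa$.
\end{theorem}

\begin{remark}
The bound \eqref{eq:H} depends on how large the jump sizes are, whereas \eqref{eq:low} and \eqref{eq:up} are unchanged by any relabelling of the sizes. Several devices in the proofs are borrowed. Sandwiching an indicator between functions with known expectations is standard in the theory of limited independence \citep{Bazzi09}, as is the use of extreme points to obtain small supports \citep{Koller94}. The lexicographic argument with decreasing subsequences goes back to \cite{Latyshev72}. Lemma~\ref{hash} adapts the idea of random hashing \citep{Carter79}.
\end{remark}

We need two lemmas. The first gives lower bounds by rearranging the atom sizes while keeping the atoms in place.

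\begin{lemma}\label{lower}
Read the atom sizes of $\xi$ from left to right, and let $\Lambda$ be the length of their longest strictly decreasing subsequence. Let $\tau(t)=\sum_kt\nu_ke^{-t\nu_k}$. Then, for $0<t\le1$,
\[
\Delta_d\ge P(\Lambda\ge d+2)\qquad\text{and}\qquad\Delta_d\ge1-2e^{-\tau(t)/(6d)}.
\]
\end{lemma}

\begin{proof}
Condition on the locations of the atoms and on the multiset of their sizes. The word $w$ of sizes then has the uniform law $Q_0$ on the finite set $\mathcal W$ of arrangements of this multiset. Let $\mathcal K\subset\R^{\mathcal W}$ be the span of the signed measures
\[
a_{w,I}=\sum_{\pi\in\mathrm{Sym}(I)}\operatorname{sgn}(\pi)\,\delta_{w\circ\pi},
\]
where $w\in\mathcal W$ and $I$ is a set of $d+2$ positions. All of them have total mass zero.

Disjoint sets $A_1,\ldots,A_d$ and the complement of their union divide the window into $d+1$ parts. Two of the atoms indexed by $I$ lie in the same part. Exchanging their sizes reverses the sign and preserves the $d$ counts. Hence the count vector maps every element of $\mathcal K$ to the zero measure.

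Now choose, for each multiset, a probability measure $Q\in Q_0+\mathcal K$, and draw the word from $Q$ instead of $Q_0$. This defines a point process $\eta\sim_d\xi$ with $d_{TV}(\eta,\xi)=\E\,d_{TV}(Q,Q_0)$. We make two different choices of $Q$.

If $w$ is strictly decreasing on $I$, it is the lexicographically largest word in the support of $a_{w,I}$. Thus $\dim\mathcal K\ge\#\{w:\Lambda(w)\ge d+2\}$. Let $Q$ be an extreme point of the polytope of probability measures in $Q_0+\mathcal K$. No nonzero element of $\mathcal K$ is supported inside the support of $Q$. This support therefore has at most $|\mathcal W|-\dim\mathcal K$ elements. It follows that $d_{TV}(Q,Q_0)\ge Q_0(\Lambda\ge d+2)$, which gives the first bound.

For the second bound, let $U$ be the number of sizes that occur exactly once. Group their positions, from left to right, into $b=\lfloor U/(d+2)\rfloor$ blocks of length $d+2$. Let $\epsilon_j(w)$ be the sign of the permutation that sorts block $j$, and put
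\[
Q(w)=Q_0(w)\prod_{j\le b}(1+\epsilon_j(w)).
\]
Restrict a nonempty product of the $\epsilon_j$ to the words whose $U$ singletons occupy a given set of positions. The resulting function $f$ is alternating under $\mathrm{Sym}(I)$ for a fixed block $I$, so $f=\sum_wf(w)a_{w,I}/(d+2)!$. Hence $Q\in Q_0+\mathcal K$.

Under $Q_0$ the $\epsilon_j$ are independent fair signs, so $d_{TV}(Q,Q_0)=1-2^{-b}$. Since $U$ is a sum of independent indicators with total mean $\tau(1)$,
\[
1-\Delta_d\le2\,\E\,2^{-U/(d+2)}\le2\exp\{-\tau(1)(1-2^{-1/(d+2)})\}\le2e^{-\tau(1)/(6d)}.
\]
For general $t$, apply this construction on $(0,t]$ and use an independent DCPP on $(t,1]$.
\end{proof}

The second lemma, proved in the Appendix, separates any $M$ integers by nonnegative combinations of nearly linearly many characters.

\begin{lemma}\label{hash}
Let $M\ge3$ be an integer, let $0\in T\subset\N$ with $|T|\le M$, and put $R=\N\setminus T$. There are functions $\psi_k:\N\to[0,1]$, $k\in T$, all in the span of $1$ and a common set of at most $300M\log^2M$ characters, such that
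\[
\psi_k(l)=1\{k=l\}\quad(k,l\in T),\qquad\sum_{l\in R}\nu_l\sum_{k\in T}\psi_k(l)\le2\sum_{l\in R}\nu_l.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The lower bound.} We may assume $d+2\le\kappa/2$, since otherwise the right side of \eqref{eq:low} is negative.

Suppose first that at least $\kappa/2$ sizes have $\nu_k>\kappa$. Choose $d+2$ of them and, starting from $0$, wait for each in decreasing order. The waiting times are independent exponential variables with rates above $\kappa$. Hence
\[
P(\Lambda<d+2)\le P(\mathrm{Poisson}(\kappa)\le\kappa/2)\le2^{\kappa/2}e^{-\kappa/2}\le e^{-\kappa/7},
\]
and Lemma~\ref{lower} gives \eqref{eq:low}.

Otherwise $\sum_{\nu_k\le\kappa}\min(1,\nu_k)\ge\kappa/2$. For $0\le v\le\kappa$ we have
\[
e^{-v/(2\kappa)}-e^{-v}\ge e^{-1/2}(1-e^{-3v/4})\ge0.3\min(1,v).
\]
Therefore
\[
\int_{1/(2\kappa)}^1\tau(t)\frac{dt}t=\sum_k\big(e^{-\nu_k/(2\kappa)}-e^{-\nu_k}\big)\ge0.15\,\kappa.
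\]
As $\log(2\kappa)\le2\log\kappa$, some $t$ has $\tau(t)\ge0.075\,\kappa/\log\kappa$. Lemma~\ref{lower} again gives \eqref{eq:low}.

\emph{The upper bound.} Apply Lemma~\ref{hash} with $T=\{0\}\cup\{k:\nu_k\ge1\}$ and $M=\lceil\kappa\rceil+1\le2\kappa$. The number of characters is $D\le2400\,\kappa\log^2\kappa\le d/2$, and $\sum_{l\in R}\nu_l\le\kappa$. Put $J=\lfloor d/4\rfloor$, so that $D+2J\le d$.

For $k\in T$ set $g_k=\psi_k1_R$. For $k\in R$ set $\psi_k=1_{\{k\}}$ and $g_k=0$. With $g=\sum_kg_k$, we have $\sum_{k\in\N}\psi_k=1+g$. For $w,y\in\N^n$ define
\[
F_j^w(y)=\sum_{|I|=j}\ \prod_{i\in I}g_{w_i}(y_i)\prod_{i\notin I}\psi_{w_i}(y_i)=\binom Zj\prod_i\psi_{w_i}(y_i),
\]
where $Z=\#\{i:w_i\in T,\ y_i\in R\}$. Since $1\{y=w\}=1\{Z=0\}\prod_i\psi_{w_i}(y_i)$, the Bonferroni inequality gives
\[
\Big|1\{y=w\}-\sum_{j<J}(-1)^jF_j^w(y)\Big|\le F_J^w(y).
\]

Let $\eta\sim_d\xi$, and suppose that $w$ has at most $J$ entries in $R$. For $j\le J$, each product in the sum defining $F_j^w$ has at most $2J$ factors outside the span of $1$ and the $D$ characters. By Lemma~\ref{product}(a), $\E F_j^w(\eta^{(n)})=\E F_j^w(\xi^{(n)})$. Consequently
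\begin{equation}\label{eq:point}
|P(\eta^{(n)}=w)-P(\xi^{(n)}=w)|\le2\,\E F_J^w(\xi^{(n)}).
\end{equation}

Put $\beta_n=n\E g(\xi(C_1))$ and $\rho_n=nP(\xi(C_1)\in R)$. The cell counts of $\xi$ are independent, so
\[
\sum_{w\in\N^n}\E F_J^w(\xi^{(n)})\le\frac{e^{\beta_n}\beta_n^J}{J!},\qquad
P(\xi^{(n)}\text{ has more than $J$ entries in }R)\le\frac{\rho_n^J}{J!}.
\]
Since $g$ is bounded and $g(0)=0$, we have $\beta_n\to\sum_l\nu_lg(l)\le2\kappa$. Similarly $\lim\rho_n\le\kappa$. Sum the positive parts of $P(\xi^{(n)}=w)-P(\eta^{(n)}=w)$, using \eqref{eq:point} where it applies, and let $n\to\infty$. As $J\ge d/5\ge480\kappa$, we obtain
\[
d_{TV}(\eta,\xi)\le3e^{2\kappa}(2e\kappa/J)^J\le3e^{-4J}\le e^{-d/2}.
\]

\emph{The monotone case.} Let $j$ be the first index with $\nu_j<1$. The number of atoms of size at least $j$ is Poisson with mean $\kappa-j+1$. So $H(\xi)$ is bounded by a variable with mean $\kappa+1$ and variance at most $\kappa$. Apply \eqref{eq:H} and Chebyshev's inequality.
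\end{proof}

\section{Application}\label{s4}

Suppose that a count model is checked on independent replicates, and that each replicate is recorded only through its counts in $d$ disjoint regions. If $\eta\sim_d\xi$, the data have the same law under $\eta$ and $\xi$, whatever the number of replicates and whatever regions are assigned to each. Thus $\Delta_d$ measures the largest model error that no such check can reveal. For the following families the logarithmic factors of Theorem~\ref{main} can be removed.

\subsection{Case of negative binomial process}

The NB process with shape $r>0$ and parameter $q\in(0,1)$ is the DCPP with $\nu_k=rq^k/k$. Its total count has generating function $((1-q)/(1-qz))^r$.

\begin{theorem}\label{nb}
For the NB process and every $d\ge1$,
\[
1-\frac{d+2}{(1-q)\,rq^{d+2}}\le\Delta_d\le\frac{rq^d}{(1-q)\,d}.
\]
Fix $q$, let $r\to\infty$, and put $d_r=\log_{1/q}(r/\log r)$. Then $\Delta_d\to1$ if $d-d_r\to-\infty$, and $\Delta_d\to0$ if $d-d_r\to+\infty$.
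\end{theorem}

\begin{proof}
We have $\nu_{k+1}\le q\nu_k$. If no atom has size at least $d$, then $H\le d$. So \eqref{eq:H} gives $\Delta_d\le\sum_{k\ge d}\nu_k\le\nu_d/(1-q)$.

For the lower bound, wait successively for the sizes $d+2,d+1,\ldots,1$. Markov's inequality for the total waiting time gives
\[
P(\Lambda<d+2)\le\sum_{k\le d+2}\frac1{\nu_k}\le\frac1{(1-q)\nu_{d+2}},
\]
and Lemma~\ref{lower} applies. The two limits follow because $rq^d=q^{d-d_r}\log r$ and $d_r$ has order $\log r$.
\end{proof}

\subsection{Case of discrete stable process}

The discrete stable process of index $\beta\in(0,1)$ has total count with generating function $\exp\{-\lambda(1-z)^\beta\}$. Its parameters are $\nu_k=\lambda|\binom\beta k|$, so it is covered by the next result.

\begin{theorem}\label{stable}
Suppose that $c_1\lambda k^{-1-\beta}\le\nu_k\le c_2\lambda k^{-1-\beta}$ for all $k$, where $\beta,c_1,c_2>0$ and $\lambda\ge1$. Put $K=\lambda^{1/(1+\beta)}$. There are $c,C>0$, depending only on $\beta,c_1,c_2$, such that
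\[
1-2e^{-cK/d}\le\Delta_d\le CK/d\qquad(d\ge1).
\]
\end{theorem}

\begin{proof}
At least $K/2$ integers $k$ lie in $[K,2K]$, and each has $c_12^{-1-\beta}\le\nu_k\le c_2$. So $\tau(1)$ is at least a constant times $K$, and Lemma~\ref{lower} gives the lower bound. Also $\E H(\xi)\le\lceil K\rceil+\sum_{k\ge K}\nu_k\le CK$. The upper bound follows from \eqref{eq:H} and Markov's inequality.
\end{proof}

\section{An explicit example}\label{s5}

Take the Hermite process on $(0,1]$ with $\nu_1=\nu_2=2$. Say that a half of the window is in state $0$ if it is empty, and in state $a\in\{1,2\}$ if it contains exactly one atom and that atom has size $a$. Each of the nine pairs of states $(a,b)$ has probability $e^{-4}$. Define $\eta$ by giving it the following density with respect to the law of $\xi$, and density $1$ on all other configurations:
\[
\begin{array}{c|ccc}
&b=0&b=1&b=2\\\hline
a=0&1&2&0\\
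a=1&0&1&2\\
a=2&2&0&1
\end{array}
\]
This is the classical pattern for dependent variables whose sum has the convolution law; see \cite{Stoyanov13}.

Given $(a,b)$, the count in $A$ is distributed as $a1_A(x)+b1_A(x')$, where $x,x'$ are independent and uniform on the two halves. Each of $a$, $b$ and $a+b$ takes the same values on the three doubled pairs as on the three removed pairs. Thus $\eta(A)$ has the law of $\xi(A)$ for every Borel set $A$. In particular, $\eta$ satisfies all five assumptions of \citet[Theorem~2.1]{Zhang19}, as well as their conclusion. Nevertheless, the counts $(1,0)$ in the two halves have probability $0$ under $\eta$ and $e^{-4}$ under $\xi$.

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{exact}}

Steps 1--4 prove sufficiency in (a) and (b). Steps 5 and 6 prove (c). Part (c) gives necessity in (a) and, with $2^d-1$ in place of $d$, necessity in (b). Power sums of jumps and inclusion--exclusion over diagonals are familiar from \cite{Nualart00} and \cite{Rota97}. Here they have to be used without independence.

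\emph{Step 1: polynomial identities.} Assume that $Y\sim_dX$ with $d\ge m$, or that $Y\approx_dX$ with $2^d-1\ge m$. Then $S$ is finite and each $Y(A)$ has all moments. Apply Lemma~\ref{product} to the functions $((e^{\I\theta x}-1)/(\I\theta))^k$, $0\le k\le m$, which are dominated by $|x|^k$. Letting $\theta\to0$ shows that
\begin{equation}\label{eq:poly}
\text{\eqref{eq:product} holds whenever all the $\phi_i$ are polynomials of degree at most $m$.}
\end{equation}

After subtracting the same multiple of $\mu$ from $X$ and $Y$, we may write $X=\sigma W+\sum_{s\in S}sN_s$, with a Gaussian white noise $W$ and Poisson processes $N_s$, all independent. For a polynomial $f$ with $f(0)=0$, the moment--cumulant formula gives
\begin{equation}\label{eq:gen}
\E f(Y(C))=\E f(X(C))=t\Big(\frac{\sigma^2}2f''(0)+\sum_{s\in S}\nu(\{s\})f(s)\Big)+O(t^2)\qquad\text{as }t=\mu(C)\to0.
\end{equation}

\emph{Step 2: moment bounds.} Fix disjoint sets $B_1,\ldots,B_L$ and real numbers $u_1,\ldots,u_L$. Split each $B_a$ into $n$ cells of equal measure. Call the cells $C_i$, write $Y_i=Y(C_i)$, and let $v_i=u_a$ for the cells of $B_a$.

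For a random vector $g=(g_i)$ depending on $n$, write $\Sigma g=\sum_ig_i$ and $|g|=(\sum_ig_i^2)^{1/2}$. Call $g$ \emph{tame} if $\Sigma g$ and $|g|$ are bounded in every $L^r$, $r<\infty$, as $n\to\infty$. Call it \emph{negligible} if both tend to zero in every such $L^r$.

With independent fair signs $\epsilon_i$ and $r\ge2$, Jensen's inequality and additivity give
\[
\E\Big(\sum_iY_i^2\Big)^{r/2}\le\E\Big|\sum_i\epsilon_iY_i\Big|^r\le2^r\sup_{A\subset\bigcup B_a}\E|X(A)|^r<\infty.
\]
Also $\sum_iv_i^kY_i=\sum_au_a^kY(B_a)$, and $\sum_i|Y_i|^j\le(\sum_iY_i^2)^{j/2}$ for $j\ge2$. Hence $(v_i^kf(Y_i))_i$ is tame for every $k\ge1$ and every polynomial $f$ with $f(0)=0$.

\emph{Step 3: negligible remainders.} The polynomial
\[
P_*(x)=x^{1+1_{\sigma>0}}\prod_{s\in S}(x-s)
\]
has degree $m+1$. We claim that if $P_*$ divides a polynomial $f$, then the vector $g_i=v_i^k(f(Y_i)-\E f(Y_i))$ is negligible.

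It is tame, because $\E f(Y_i)=O(1/n)$. So it suffices to prove convergence in probability. Applying \eqref{eq:gen} to $f^2$ gives $\E|g|^2=O(1/n)$. For $\Sigma g$ there are three cases.

If $m\ge2$, then $d\ge2$. The $Y_i$ are therefore pairwise independent, and $\E(\Sigma g)^2=\E|g|^2\to0$.

If $m=1$ and $\sigma=0$, then $S=\{s\}$. With probability $1-O(1/n)$ all the $Y_i$ lie in $\{0,s\}$, where $f$ vanishes. Moreover $\E f(Y_i)=O(n^{-2})$ by \eqref{eq:gen}. So $\Sigma g\to0$ in probability.

If $m=1$ and $\sigma>0$, each $Y_i$ is centered normal with variance $O(1/n)$. Monomials of degree at least three contribute $O(n^{-1/2})$ in $L^1$, so only $f(x)=x^2$ remains. Summing over the cells of one $B_a$, we have
\[
6\sum_{i\ne j}Y_i^2Y_j^2=\sum_{i\ne j}\big(Y(C_i\cup C_j)^4-Y_i^4-Y_j^4\big)+8\sum_iY_i^4-8Y(B_a)\sum_iY_i^3.
\]
The last term is $O(n^{-1/2})$ in $L^1$ by the Cauchy--Schwarz inequality, both for $Y$ and for $X$. Every other term on the right involves one set at a time. Thus
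\[
\operatorname{Var}\sum_iY_i^2=\operatorname{Var}\sum_iX(C_i)^2+O(n^{-1/2})\to0,
\]
which completes the claim.

\emph{Step 4: equality of moments.} For vectors $g^1,\ldots,g^l$, let $[g^1,\ldots,g^l]$ be the sum of $g^1_{i_1}\cdots g^l_{i_l}$ over distinct indices. By inclusion--exclusion, it is a fixed linear combination of the products
\[
\prod_{I\in\pi}\Big(\sum_i\prod_{j\in I}g_i^j\Big),\qquad\pi\text{ a partition of }\{1,\ldots,l\}.
\]
The factor indexed by $I$ equals $\Sigma g^j$ if $I=\{j\}$. Otherwise its modulus is at most $\prod_{j\in I}|g^j|$. By H\"older's inequality, $\E[g^1,\ldots,g^l]\to0$ if all the vectors are tame and one is negligible.

For $k\ge1$, write $x^k=q_k(x)+f_k(x)$, where $\deg q_k\le m$ and $P_*$ divides $f_k$. Note that $q_k(0)=0$. By Steps 2 and 3, $(v_i^kY_i^k)_i$ is the sum of a negligible vector and the tame vector
\[
G^k_i=v_i^k\big(q_k(Y_i)+\E f_k(Y_i)\big).
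\]
Expand the $K$th power of $\sum_au_aY(B_a)=\sum_iv_iY_i$ according to which indices coincide. We obtain
\[
\E\Big(\sum_au_aY(B_a)\Big)^K=\lim_{n\to\infty}\sum_{\{I_1,\ldots,I_l\}}\E[G^{|I_1|},\ldots,G^{|I_l|}],
\]
where the sum runs over the partitions of $\{1,\ldots,K\}$. The same formula holds for $X$, and the two right sides agree by \eqref{eq:poly}.

The variable $\sum_au_aX(B_a)$ has a finite moment generating function, so its moments determine its law. The Cram\'er--Wold theorem and additivity now show that $X$ and $Y$ have the same finite-dimensional distributions.

\emph{Step 5: a determinant.} Let $d<m$. If $|S|>d$, choose disjoint Borel sets $\Gamma_0,\ldots,\Gamma_d\subset\R\setminus\{0\}$ of finite positive $\nu$-measure. Otherwise $|S|=d$ and $\sigma>0$, and we choose only $\Gamma_1,\ldots,\Gamma_d$. Let $\Gamma$ be the union of the chosen sets. We realize $X$ as
\[
X(A)=\sigma W(A)+\int_{A\times\Gamma}s\,N(dx,ds)+X'(A).
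\]
Here $W$ is Gaussian white noise with variance measure $\mu$, $N$ is Poisson with mean measure $\mu\otimes\nu|_\Gamma$, and $X'$ is a L\'evy noise. The three are independent, and $W$ is present even if $\sigma=0$.

Fix disjoint sets $B_0,\ldots,B_d$ of the same measure $t>0$. For a set $B$ of measure $t$, put $G=W(B)/\sqrt t$. For each chosen $\Gamma_a$ define
\begin{align*}
h_a(B)&=e^{-G^2/2}\Big(\frac{1\{N(B\times\Gamma)=N(B\times\Gamma_a)=1\}}{t\,\nu(\Gamma_a)}-1\{N(B\times\Gamma)=0\}\Big),\\
\ell_a(u)&=\frac1{\nu(\Gamma_a)}\int_{\Gamma_a}(e^{\I us}-1)\,\nu(ds).
\end{align*}
If $\Gamma_0$ was not chosen, define instead
\[
h_0(B)=Ge^{-G^2/2}1\{N(B\times\Gamma)=0\},\qquad\ell_0(u)=\I\sigma\sqrt t\,u/2.
\]
The $h_a(B)$ are real and bounded, and $\ell_a(0)=0$. The functions $\ell_0,\ldots,\ell_d$ are linearly independent, by uniqueness of Fourier transforms and because a nonzero linear function is unbounded. So we can choose $u_0,\ldots,u_d$ with $\det(\ell_a(u_j))\ne0$.

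Let $f$ be a real simple function of bounded support, and write $X(f)=\int f\,dX$. Put $v=\sigma t^{-1/2}\int_Bf\,d\mu$. Then $\sigma W(f1_B)-vG$ is independent of $G$, and
\[
\E e^{-G^2/2+\I vG}=2^{-1/2}e^{-v^2/4},\qquad\E Ge^{-G^2/2+\I vG}=\frac{\I v}2\,2^{-1/2}e^{-v^2/4}.
\]
Combining these with the Poisson probabilities of no point and of one point gives, for every $a$,
\[
\frac{\E h_a(B)e^{\I X(f1_B)}}{\E e^{\I X(f1_B)}}=c(B,f)\int_B\ell_a(f)\,d\mu,\qquad
c(B,f)=\frac1{\sqrt2\,t}\exp\Big\{\frac{v^2}4-\int_B\int_\Gamma e^{\I f(x)s}\nu(ds)\mu(dx)\Big\}.
\]
The factor $c(B,f)$ is nonzero and does not depend on $a$. Set $h=\det(h_a(B_l))_{0\le a,l\le d}$. By independence over disjoint sets,
\begin{equation}\label{eq:det}
\Phi(f):=\frac{\E he^{\I X(f)}}{\E e^{\I X(f)}}=\prod_{l=0}^dc(B_l,f)\cdot\det\Big(\int_{B_l}\ell_a(f)\,d\mu\Big)_{a,l}.
\end{equation}

Suppose that $f=\sum_{j=1}^dz_j1_{A_j}$ with disjoint $A_j$. The last matrix then has entries $\sum_{j=1}^d\ell_a(z_j)\mu(A_j\cap B_l)$. Its rank is at most $d$, so $\Phi(f)=0$. In particular $\E h=0$. On the other hand, $\Phi(\sum_{l=0}^du_l1_{B_l})\ne0$.

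For small $\epsilon>0$, the variable $1+\epsilon h$ is a probability density. Let $Y$ be $X$ under the measure with this density. Then $\E e^{\I Y(f)}=(1+\epsilon\Phi(f))\E e^{\I X(f)}$. So $Y\sim_dX$ holds and $Y\sim_{d+1}X$ fails. By absolute continuity, $Y$ is a point process if $X$ is.

\emph{Step 6: a stationary version.} Let $\mu$ be Lebesgue measure. Take $B_l$ to be the unit ball centered at $(4l,0,\ldots,0)$, and put $B_*=\bigcup_lB_l$. Let $h^x$ and $\Phi^x$ be defined with $B_l+x$ in place of $B_l$.

Let $\Xi$ consist of those points of an independent unit Poisson process that have no other point within distance $8d+4$. This process is stationary, has a finite range of dependence, and has some intensity $\gamma>0$. The sets $B_*+x$, $x\in\Xi$, are disjoint. Given $\Xi$, reweight the noise on each of them independently by $1+\epsilon h^x$. The resulting $Y$ is stationary, has a finite range of dependence, and satisfies
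\[
\E e^{\I Y(f)}=\E e^{\I X(f)}\cdot\E\prod_{x\in\Xi}(1+\epsilon\Phi^x(f)).
\]
Only finitely many factors differ from $1$. Step 5 shows that $Y\sim_dX$.

Now take $f=\sum_{l=0}^du_l1_{D_l}$, where $D_l$ is concentric with $B_l$ and has radius $\delta<1$. At most one of the sets $B_*+x$, $x\in\Xi$, meets $B_*$. So the last expectation equals $1+\epsilon\gamma\int\Phi^x(f)\,dx$.

The entries of the matrix $(\mu(D_j\cap(B_l+x)))_{j,l}$ depend only on $j-l$, and they are nonzero for at most one value of $j-l$. Thus \eqref{eq:det} becomes
\[
\Phi^x(f)=\det(\ell_a(u_j))\;\mu(D_0\cap(B_0+x))^{d+1}\prod_lc(B_l+x,f).
\]
As $\delta\to0$, the last product tends to a positive constant, uniformly in $x$. Hence $\int\Phi^x(f)\,dx\ne0$ for small $\delta$, and $Y\sim_{d+1}X$ fails. \qed

\subsection{Proof of Lemma~\ref{hash}}

Let $\theta$ be uniform on $[0,1)$. For distinct $k,l\in T$, let $t_{kl}$ be the distance from $\theta(l-k)$ to $\mathbb Z$, which is uniform on $[0,1/2]$. Put $j_{kl}=\lceil1/(4t_{kl})\rceil$. Then $j_{kl}t_{kl}\in[1/4,3/4]$, so $c_{kl}=\cos(2\pi j_{kl}t_{kl})\le0$. The trigonometric polynomial
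\[
\Pi_{k,\theta}(x)=\prod_{l\in T\setminus\{k\}}\Big(\frac{\cos(2\pi j_{kl}x)-c_{kl}}{1-c_{kl}}\Big)^2
\]
therefore takes values in $[0,1]$. It equals $1$ at $0$, and it vanishes at $\theta(l-k)$ for each $l\in T\setminus\{k\}$.

Call $\theta$ \emph{good for $k$} if $\sum_lj_{kl}\le12M\log M$. For integers $y\ge1$ we have $P(j_{kl}>y)=1/(2y)$. Hence
\[
P\big(\max_lj_{kl}>2M\big)\le\tfrac14,\qquad\E\min(j_{kl},2M)\le1+\tfrac12(1+\log(2M))\le3\log M.
\]
By Markov's inequality, $\theta$ is good for a given $k$ with probability at least $1/2$.

Take $L=\lceil\log_2(4M)\rceil\le5\log M$ independent copies $\theta_1,\ldots,\theta_L$. With probability at least $3/4$, every $k\in T$ has a good one among them. Consider also the normalized Fej\'er kernel
\[
F(x)=\Big|\frac1{ML}\sum_{j=0}^{ML-1}e^{2\pi\I jx}\Big|^2,
\]
which satisfies $0\le F\le F(0)=1$ and $\int_0^1F=1/(ML)$. By Markov's inequality again, with probability at least $1/2$,
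\begin{equation}\label{eq:fejer}
\sum_{l\in R}\nu_l\sum_{k\in T}\sum_{a=1}^LF(\theta_a(l-k))\le2\sum_{l\in R}\nu_l.
\end{equation}

Fix $\theta_1,\ldots,\theta_L$ with both properties. For each $k$, choose among them a $\theta$ that is good for $k$, and set
\[
\psi_k(l)=F(\theta(l-k))\,\Pi_{k,\theta}(\theta(l-k)).
\]
These functions have the required values on $T$, and \eqref{eq:fejer} gives the required bound on $R$. The degree of $F\Pi_{k,\theta}$ is at most $ML+24M\log M\le29M\log M$. So every $\psi_k$ lies in the span of $1$ and the characters $l\mapsto e^{2\pi\I j\theta_al}$ with $a\le L$ and $0<|j|\le29M\log M$. There are at most $290M\log^2M$ of these. \qed

\section{Summary and discussion}

R\'enyi's theorem is the first case of a general rule: the number of disjoint sets whose joint laws are needed to identify a L\'evy noise equals its multiplicity. For approximate identification of a DCPP, the multiplicity is replaced by $\kappa$, which has the order of the expected number of distinct jump sizes.

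The exact problem is settled by Theorem~\ref{exact}. For the approximate problem, Theorem~\ref{main} places the transition between constant multiples of $\kappa/\log\kappa$ and $\kappa\log^2\kappa$ for every jump distribution. We have not decided whether these logarithms are necessary. The upper one is absent for nonincreasing parameters, and both are absent for the families of Section~\ref{s4}. It would also be interesting to know whether the discrete stable process has a sharp cutoff, as the NB process does.

\begin{thebibliography}{99}
\bibitem[Bazzi(2009)]{Bazzi09} Bazzi, L.M.J. (2009). Polylogarithmic independence can fool DNF formulas. SIAM J. Comput. 38, 2220--2272.
\bibitem[Brown and Xia(2002)]{Brown02} Brown, T.C., Xia, A. (2002). How many processes have Poisson counts? Stochastic Process. Appl. 98, 331--339.
\bibitem[Carter and Wegman(1979)]{Carter79} Carter, J.L., Wegman, M.N. (1979). Universal classes of hash functions. J. Comput. System Sci. 18, 143--154.
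\bibitem[Copeland and Regan(1936)]{Copeland36} Copeland, A.H., Regan, F. (1936). A postulational treatment of the Poisson law. Ann. of Math. 37, 357--362.
\bibitem[Evans and Zhou(1999)]{Evans99} Evans, S.N., Zhou, X. (1999). Identifiability of exchangeable sequences with identically distributed partial sums. Electron. Commun. Probab. 4, 9--13.
\bibitem[F\"ollmer et al.(2000)]{Follmer00} F\"ollmer, H., Wu, C.-T., Yor, M. (2000). On weak Brownian motions of arbitrary order. Ann. Inst. H. Poincar\'e Probab. Statist. 36, 447--487.
\bibitem[Goldman(1967)]{Goldman67} Goldman, J.R. (1967). Stochastic point processes: limit theorems. Ann. Math. Statist. 38, 771--779.
\bibitem[Kallenberg(1973)]{Kallenberg73} Kallenberg, O. (1973). Characterization and convergence of random measures and point processes. Z. Wahrsch. Verw. Gebiete 27, 9--21.
\bibitem[Koller and Megiddo(1994)]{Koller94} Koller, D., Megiddo, N. (1994). Constructing small sample spaces satisfying given constraints. SIAM J. Discrete Math. 7, 260--274.
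\bibitem[Latyshev(1972)]{Latyshev72} Latyshev, V.N. (1972). On Regev's theorem on identities in a tensor product of PI-algebras. Uspekhi Mat. Nauk 27(4), 213--214.
\bibitem[Lin(2015)]{Lin15} Lin, J. (2015). A negative answer to a problem of Aldous on determination of exchangeable sequences. arXiv:1507.00678.
\bibitem[M\"onch(1971)]{Monch71} M\"onch, G. (1971). Verallgemeinerung eines Satzes von A. R\'enyi. Studia Sci. Math. Hungar. 6, 81--90.
\bibitem[Nualart and Schoutens(2000)]{Nualart00} Nualart, D., Schoutens, W. (2000). Chaotic and predictable representations for L\'evy processes. Stochastic Process. Appl. 90, 109--122.
\bibitem[R\'enyi(1967)]{Renyi67} R\'enyi, A. (1967). Remarks on the Poisson process. Studia Sci. Math. Hungar. 2, 119--123.
\bibitem[Rota and Wallstrom(1997)]{Rota97} Rota, G.-C., Wallstrom, T.C. (1997). Stochastic integrals: a combinatorial approach. Ann. Probab. 25, 1257--1283.
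\bibitem[Stoyanov(2013)]{Stoyanov13} Stoyanov, J.M. (2013). Counterexamples in Probability, 3rd ed. Dover.
\bibitem[Sz\'asz(1970)]{Szasz70} Sz\'asz, D. (1970). Once more on the Poisson process. Studia Sci. Math. Hungar. 5, 441--444.
\bibitem[Zhang and Wu(2019)]{Zhang19} Zhang, H., Wu, X. (2019). Compound Poisson point processes, concentration and oracle inequalities. J. Inequal. Appl. 2019, 312. arXiv:1709.04159.
\end{thebibliography}
\end{document}
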